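# The Price of Stability: Oracle Equivalence for Lipschitz Estimators in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Folded concave penalties aim for a continuous fit that still equals oracle least squares when signals are strong. We determine when these aims are compatible on an arbitrary fixed design, for Gaussian noise of known level $\sigma$. Suppose that the sparsity $s$ is bounded, or that signals from different models are separated by much more than $\sigma\sqrt s$. An estimator with $(1+1/c)$-Lipschitz fitted values can then equal the oracle fit with probability tending to one if the model can be selected consistently at noise level $\kappa\sigma$ for some $\kappa>1+c$. It can do so only if selection is possible for every $\kappa<1+c$. When $p/s\to\infty$, the estimator we construct also has prediction risk at most $(2+o(1))\sigma^2s\log(p/s)$ at all $s$-sparse signals. The main tool holds for every sparsity: for each finitely supported prior, some weakly convex penalty has Bayes risk no larger than the optimal Bayes risk averaged over noise levels between $\sigma$ and $(1+c)\sigma$. We also extend the Lambert penalty explicitly to rank-deficient designs, with a convex objective and oracle equivalence under a margin condition of best-subset type. The penalties are nonseparable and depend on the design, and no efficient algorithm is claimed.

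## 1. Introduction

A sparse estimator should remove irrelevant variables, leave large effects unshrunk, and respond continuously to the data (Fan and Li, 2001). The first two aims are summarized by the oracle property: the fit equals least squares on the true support. The third protects against the instability of subset selection (Breiman, 1996). These aims compete, because a continuous fit needs room to travel between the least-squares fits of different models.

Yüzbaşı (2026) turns this competition into a design principle. He bounds the rate at which shrinkage is released and derives the Lambert penalty from the largest scalar rule obeying the bound. With shape parameter $c$, that rule has slope at most $1+1/c$. For his main choice $c=1$, he proves that the regression fit is unique when the smallest Gram eigenvalue exceeds $1/2$, and that global minimizers equal the oracle in fixed dimension. He also points out that maximal retention says nothing by itself about minimal risk.

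This leaves the statistical question behind the principle. What does a bound on the slope cost when predictors are arbitrarily correlated and may outnumber the observations?

We show that the cost is an inflation of the noise by the factor $1+c$. For bounded sparsity, or for well-separated models, this factor is exact on every design and every signal class (Theorem 3). At the Lambert slope of two, stable oracle estimation therefore has the same threshold as unrestricted model selection with twice the noise. Correlation affects the answer only through the difficulty of selection itself. Moreover, an estimator that reaches this threshold can keep the risk bound $(2+o(1))\sigma^2s\log(p/s)$ at all $s$-sparse signals as $p/s\to\infty$, including signals whose support cannot be identified.

Section 2 states the averaging principle behind these results, and Section 3 discusses earlier work. Section 4 gives a nonasymptotic risk bound for every design and sparsity. Section 5 gives the exact threshold and an explicit extension of the Lambert penalty. All proofs are in the supplement.

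## 2. Stable penalties and their estimators

Let $X$ be a deterministic matrix with $p$ columns, and let

$$
y=\mu+\sigma\xi,\qquad \mu=X\beta^0,\qquad \xi\sim N(0,I), \tag{1}
$$

with $\sigma>0$ known. In Equation (1), the projection of $y$ onto the column space of $X$ is sufficient. We work with this projection and identify the column space with $\mathbb R^d$, where $d=\operatorname{rank}X$.

Write $V_S$ for the span of the columns indexed by $S$, and $\Pi_V$ for the orthogonal projection onto $V$. An estimator is a map $T$ from responses to fitted values. Its prediction risk at noise level $\tau$ is

$$
\mathcal R_\tau(T,\mu)=E\|T(\mu+\tau\xi)-\mu\|^2 .
$$

Fix $c>0$ and put $a=1/(1+c)$. We call an estimator *$c$-stable* if it is $(1+1/c)$-Lipschitz. We call a penalty $P:\mathbb R^d\to(-\infty,\infty]$ *$c$-stable* if $P+a\|\cdot\|^2/2$ is proper, lower semicontinuous and convex. The associated criterion is

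$$
Q(\beta)=\tfrac12\|y-X\beta\|^2+P(X\beta). \tag{2}
$$

Equation (2) is convex in $\beta$ and $(1-a)$-strongly convex in $X\beta$, whatever the rank of $X$. All minimizers therefore share one fitted vector $T_P(y)$.

Let $\mathcal T_c$ be the set of $(1+1/c)$-Lipschitz gradients of convex functions on $\mathbb R^d$. Conjugate duality between strong convexity and smoothness shows that $\mathcal T_c$ is exactly the set of maps $T_P$ (Rockafellar and Wets, 1998, Proposition 12.60). We may thus construct a rule first and recover its penalty afterwards.

### 2.1 A design principle: averaging over noise levels

The scalar Lambert rule can be written as

$$
T_{\lambda,c}(z)=\frac1c\int_0^c z\,\mathbf 1\{|z|>\lambda e^u\}\,du .
$$

It gains continuity by averaging hard-thresholding rules tuned for a range of noise levels. The next theorem gives a multivariate counterpart, in which the quantities averaged are risks.

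**Theorem 1 (Averaging principle).** *Let $U$ be a finitely supported random vector in $\mathbb R^d$, independent of $\xi$, and let*

$$
m(t)=E\big\|U-E(U\mid U+\sigma t^{-1/2}\xi)\big\|^2 .
$$

*For every $c>0$ there is a $c$-stable penalty $P$ such that*

$$
E\|T_P(U+\sigma\xi)-U\|^2\le\frac1{1-a^2}\int_{a^2}^1m(t)\,dt. \tag{3}
$$

Theorem 1 is proved in Supplementary Section S2. The right side of Equation (3) averages the unrestricted Bayes risk over noise levels from $\sigma$ to $(1+c)\sigma$. It is at most the Bayes risk at the largest of these levels. It is also at most $2\sigma^2$ times the mutual information between $U$ and $U+\sigma\xi$. The first bound will control strong signals, and the second will control the worst case.

### 2.2 A converse for every stable rule

A stable rule can always be converted into a rule for noisier data.

**Proposition 1 (Noise inflation).** *Let $T$ be a $c$-stable estimator and let $1\le\kappa<1+c$. There is a continuous map $M$ such that, for all vectors $\mu$ and $z$,*

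$$
\|M(\mu+\kappa z)-\mu\|\le\frac{c\kappa}{1+c-\kappa}\,\|T(\mu+z)-\mu\|. \tag{4}
$$

Proposition 1 is proved in Supplementary Section S4. Equation (4) is deterministic, and $T$ need not come from a penalty.

## 3. Related penalties

Oracle results for SCAD and MCP in high dimensions usually assume a sparse Riesz, restricted eigenvalue or restricted strong convexity condition (Zhang, 2010; Fan, Xue and Zou, 2014; Loh and Wainwright, 2017). Separable penalties do need some condition. On suitable designs, each has a local minimum with a slow prediction rate (Zhang, Wainwright and Jordan, 2017), and the LASSO needs compatibility for its fast rate (Bellec, 2018).

Best subset selection avoids eigenvalue conditions. It is consistent when the mean lies far enough from competing models (Shen, Pan and Zhu, 2012; Guo, Zhu and Fan, 2020), but its fit is discontinuous. Zhang and Zhang (2012) study global minimizers of concave penalties. Exponential weighting attains fast prediction rates on every design (Leung and Barron, 2006; Rigollet and Tsybakov, 2011), but it averages models and does not return the oracle fit. SLOPE attains the minimax constant two on orthogonal and independent Gaussian designs (Su and Candès, 2016).

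Nonconvex penalties with convex objectives also have precedents. They include firm shrinkage (Gao and Bruce, 1997) and the generalized minimax concave penalty (Selesnick, 2017). The envelope in Section 5.2 is the proximal hull of Rockafellar and Wets (1998), studied for sparsity by Carlsson (2019) and Olsson, Gerosa and Carlsson (2021). We take it in the space of fitted values. We know of no published result that identifies the oracle threshold under a Lipschitz constraint on general designs.

Several proof ideas are borrowed. The rule in Theorem 1 is one step of the scheme of Jordan, Kinderlehrer and Otto (1998). Its slope bound is a relative of Lee's (2018) Hessian estimate for that scheme on the torus. We obtain it by entropic regularization, following the approach of Fathi, Gozlan and Prod'homme (2020) to Caffarelli's contraction theorem. Bounding an averaged risk by information goes back to Yang and Barron (1999), and the risk of a different transport estimator is studied in arXiv:2612.31552. The passage between monotone and Lipschitz maps is a form of Minty's (1962) parametrization. The random rounding in Section S5 is Maurey's method.

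## 4. Multivariate risk guarantees

For $1\le k\le p$, let

$$
\Psi(k)=2k\log(ep/k)+k\log\log(ep/k),
$$

and set $\Psi(0)=0$.

**Theorem 2 (One penalty for strong and weak signals).** *For every $c>0$ there is a constant $C_c$ with the following property. Given any design $X$, any $\sigma>0$ and any measurable estimator $\widetilde T$, there is a $c$-stable penalty $P$ such that, for every $\mu\in\mathbb R^d$, both*

$$
\mathcal R_\sigma(T_P,\mu)\le\mathcal R_{(1+c)\sigma}(\widetilde T,\mu)+C_c\sigma^2 \tag{5}
$$

*and*

$$
\mathcal R_\sigma(T_P,\mu)\le\min_S\Big\{\operatorname{dist}^2(\mu,V_S)+\sigma^2\Psi(|S|)+C_c\sigma^2(|S|+1)\Big\}. \tag{6}
$$

Theorem 2 is proved in Supplementary Section S3. Equation (5) allows any benchmark, including a discontinuous one such as best subset selection. Wherever the benchmark has the oracle rate $O(\sigma^2s)$ at the inflated noise level, the convex criterion has that rate at the actual level. By Proposition 1, no $c$-stable estimator has that rate on a set of signals unless it is attainable there at every smaller fixed inflation.

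Equation (6) bounds the risk at $s$-sparse signals by $(2+o(1))\sigma^2s\log(p/s)$ when $p/s\to\infty$, without knowledge of $s$. On orthonormal designs, no estimator has a smaller worst-case constant (Donoho et al., 1992; Su and Candès, 2016). The content of the theorem is that one penalty satisfies both inequalities. Applying Equation (5) alone to a minimax benchmark would lose a factor $(1+c)^2$.

## 5. Oracle equivalence

### 5.1 The exact threshold

Consider a sequence of problems in which $X$, $p$ and $\sigma$ may vary freely. A *signal class* $\Theta$ is any set of pairs $(V,\mu)$ with $\mu\in V$ and $V=V_S$ for some $|S|\le s$, where $s\ge1$. Supports with the same span count as one model. The separation of the class is

$$
D=\inf\{\|\mu-\mu'\|:(V,\mu),(V',\mu')\in\Theta,\ V\ne V'\}.
$$

The class is *recoverable at noise level $\tau$* if some selector $\widehat V$, possibly randomized, satisfies

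$$
\sup_{(V,\mu)\in\Theta}\Pr\{\widehat V(\mu+\tau\xi)\ne V\}\to0 .
$$

An estimator has the *oracle property on $\Theta$* if

$$
\inf_{(V,\mu)\in\Theta}\Pr\{T(y)=\Pi_Vy\}\to1,\qquad y=\mu+\sigma\xi .
$$

**Theorem 3 (The price of stability).** *Fix $c>0$. Assume that $s$ is bounded, or that $D/(\sigma\sqrt s)\to\infty$.*

*(a) If $\Theta$ is recoverable at noise level $\kappa\sigma$ for some fixed $\kappa>1+c$, then some sequence of $c$-stable estimators has the oracle property on $\Theta$. If $p/s\to\infty$, these estimators can be chosen to satisfy also*

$$
\sup_{\|\beta\|_0\le s}\mathcal R_\sigma(T,X\beta)\le(2+o(1))\,\sigma^2s\log(p/s). \tag{7}
$$

*(b) If some sequence of $c$-stable estimators has the oracle property on $\Theta$, then $\Theta$ is recoverable at noise level $\kappa\sigma$ for every fixed $\kappa<1+c$.*

Theorem 3 is proved in Supplementary Section S4. Under its assumptions, any sharp threshold for model selection becomes a sharp threshold for stable oracle estimation once $\sigma$ is replaced by $(1+c)\sigma$.

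For example, take an orthonormal design with fixed $s$ and $p\to\infty$. Selection then has the beta-min threshold $\sigma\sqrt{2\log p}$, so the stable threshold is $(1+c)\sigma\sqrt{2\log p}$. Firm shrinkage attains it. The Lambert rule reaches the identity at $e^c$ times its entry level and therefore needs $e^c\sigma\sqrt{2\log p}$. Theorem 3 shows that the factor $1+c$ is attainable, and cannot be lowered, under any correlation.

For growing $s$, separation of order $\sigma\sqrt s$ is not enough. Let $X=I_s$, and let $\Theta$ contain the zero mean in the null model and all means of norm $\rho\sigma\sqrt s$ in the full model. The statistic $\|y\|$ recovers the model at every fixed inflation. Averaging over the sphere, however, shows that an estimator with the oracle property takes the values $T(t_0u)=0$ and $T(t_1u)=t_1u$ along some unit vector $u$, with $t_1/t_0\to\sqrt{1+\rho^2}$. Stability then forces $\sqrt{1+\rho^2}\ge1+c$.

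### 5.2 An explicit Lambert penalty for every design

For unrestricted sparsity, an explicit penalty gives exact oracle equality with larger constants. Assume $\|X_j\|\le1$ for every column. Let $p_\lambda$ be the main Lambert penalty of Yüzbaşı (2026). We use three of its properties:

- It is concave on $[0,\infty)$ and vanishes at zero.
- It equals $(e^2-1)\lambda^2/4$ on $[e\lambda,\infty)$.
- The function $b\mapsto p_\lambda(|b|)+b^2/4$ is convex.

Define

$$
P_\lambda=\sup\Big\{P:\ P\text{ is }c\text{-stable and }P(X\beta)\le\sum_jp_\lambda(|\beta_j|)\text{ for all }\beta\Big\}. \tag{8}
$$

Equation (8) gives a bounded, nonnegative, $c$-stable penalty. If $X^{\mathsf T}X\succeq\frac{1+c}2I$, the third property shows that $P_\lambda(X\beta)=\sum_jp_\lambda(|\beta_j|)$. Whenever the smallest Gram eigenvalue exceeds $1/2$, the construction therefore returns the original Lambert estimator for all small $c$.

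**Theorem 4 (Uniform oracle equivalence without eigenvalue conditions).** *Let $\|X_j\|\le1$ for all $j$, let $\beta^0$ have support $J$ of size $s$, and let $0<\delta<1$. With probability at least $1-\delta$, the following statements hold simultaneously for all $\lambda\ge21\sigma\sqrt{(1+c)\log(3p/\delta)}$.*

*(a) The fit satisfies $\|T_{P_\lambda}(y)-\mu\|^2\le4\lambda^2s$.*

*(b) If*

$$
\operatorname{dist}(\mu,V_S)\ge13\lambda\sqrt{(1+c)\,|J\setminus S|}\qquad\text{for all }|S|\le2s, \tag{9}
$$

*then $T_{P_\lambda}(y)=\Pi_{V_J}y$, and the sparsest coefficient vector producing this fit has support $J$.*

Theorem 4 is proved in Supplementary Section S5. At the smallest permitted $\lambda$, Equation (9) asks for a margin of order $(1+c)\sigma\sqrt{\log p}$, which the orthonormal example shows to be necessary in general. The condition allows, for instance, exact duplicates among the inactive predictors.

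## 6. Discussion and limitations

The results separate two sources of difficulty. The design and the signal class determine how much noise model selection can tolerate. The slope bound then divides that tolerance by $1+c$. Eigenvalue conditions play no part in either step.

The results differ in scope. Theorems 2 and 4 are nonasymptotic, allow any sparsity, and concern convex penalized criteria. Theorem 3 gives exact equality at the sharp threshold, but needs bounded sparsity or separation. Its estimator depends on the signal class. That estimator is a uniformly small correction of a penalized fit and need not itself minimize a penalized criterion.

Throughout, stability refers to fitted values, the noise is Gaussian with known variance, and exact zeros are guaranteed only on the oracle event. Theorems 1 to 3 are existence results. Even the explicit envelope in Equation (8) may be expensive to evaluate, so convexity here does not provide a polynomial-time algorithm. We do not analyze cross-validation.

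## 7. Conclusion

A slope bound of $1+1/c$ acts like an inflation of the noise by $1+c$. For bounded sparsity or well-separated models, this gives the exact threshold for the oracle property on every design, and the threshold is compatible with the worst-case prediction constant two. For general sparsity, a convexified Lambert penalty keeps a unique fit and oracle equivalence on rank-deficient designs, under a margin of the necessary order.

# Supplementary material

By rescaling, we take $\sigma=1$ in all proofs.

## S1. Standard tools

Besides Stein's risk identity and the Schauder–Tychonoff fixed point theorem, we use the following facts.

**(F1)** An $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$ (Kirszbraun, 1934).

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** If the gradient $R$ of a convex function transports a density $\nu$ to a density $r$, then $\nu=(r\circ R)\det\nabla R$ holds $\nu$-almost everywhere (McCann, 1997).

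**(F4)** The function $m$ in Theorem 1 is nonincreasing, and $I(U;\sqrt t\,U+\xi)=\frac12\int_0^tm$ (Guo, Shamai and Verdú, 2005).

**(F5)** If $A$ is closed and $\Pr(\xi\in A)\ge1/2$, then $E\operatorname{dist}^2(\xi,A)\le2$.

To verify (F5), let $f=\operatorname{dist}(\xi,A)$. Cauchy–Schwarz gives $(Ef)^2\le Ef^2/2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}f\le1$.

## S2. Proof of Theorem 1

Put $h=1-a$, so that $1/h=1+1/c$ and $a/h=1/c$. Let $Y=U+\xi$, and let $B$ be the largest norm of a value of $U$. The density of $Y$ has the form $\nu(y)=\exp\{\Phi(y)-\|y\|^2/2\}$, where $\Phi$ is convex and $B$-Lipschitz.

Let $\mathcal K$ be the set of convex $B$-Lipschitz functions vanishing at zero. It is convex, and compact under locally uniform convergence. For $F\in\mathcal K$, define

$$
R_F(y)=\arg\min_w\Big\{F(w)+\frac{\|w-y\|^2}{2c}\Big\}.
$$

**Lemma S1.** *There is $F\in\mathcal K$ such that $R_F(Y)$ has density $r(w)\propto\exp\{F(w)-\|w\|^2/2\}$.*

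*Proof.* Fix $\epsilon>0$. For $F\in\mathcal K$, set

$$
f(y)=-\epsilon\log\int\exp\Big\{-\frac1\epsilon\Big(F(w)+\frac{\|w-y\|^2}{2c}\Big)\Big\}dw .
$$

This function is convex by (F2). The substitution $w=y+u$ shows that it is $B$-Lipschitz. Given $Y=y$, draw $W$ from the density

$$
w\mapsto\exp\Big\{\frac1\epsilon\Big(f(y)-F(w)-\frac{\|w-y\|^2}{2c}\Big)\Big\}. \tag{S1}
$$

With $b=1/(1+c\epsilon)$, completing the square gives

$$
\frac{\|w-y\|^2}{c\epsilon}+\|y\|^2=\frac{\|y-bw\|^2}{1-b}+b\|w\|^2 .
$$

Hence the marginal density of $W$ is proportional to $\exp\{G(w)-F(w)/\epsilon-b\|w\|^2/2\}$, where

$$
G(w)=\log E\exp\big\{(f/\epsilon+\Phi)(bw+\sqrt{1-b}\,\xi)\big\}.
$$

Since $f/\epsilon+\Phi$ is convex, Hölder's inequality shows that $G$ is convex. It is also $(1+1/\epsilon)B$-Lipschitz. Therefore

$$
F\mapsto\frac{G-G(0)}{1+1/\epsilon}
$$

maps $\mathcal K$ into itself. This map is continuous, by dominated convergence and the common Lipschitz bound. It has a fixed point $F_\epsilon$ by the Schauder–Tychonoff theorem. The corresponding variable $W_\epsilon$ has density proportional to $\exp\{F_\epsilon(w)-b\|w\|^2/2\}$.

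Let $\epsilon\to0$ along a sequence on which $F_\epsilon\to F$ in $\mathcal K$. By dominated convergence, the density of $W_\epsilon$ converges to $r$.

The density in Equation (S1) has the form $e^{-\psi}$, where $\psi$ is $(c\epsilon)^{-1}$-strongly convex with minimizer $w_*=R_{F_\epsilon}(y)$. Integration by parts gives $\int\langle\nabla\psi(w),w-w_*\rangle e^{-\psi(w)}dw=d$, and hence

$$
E\|W_\epsilon-R_{F_\epsilon}(Y)\|^2\le dc\epsilon .
$$

Finally, $R_{F_\epsilon}\to R_F$ pointwise, because the objectives are uniformly strongly convex and converge locally uniformly. Thus $W_\epsilon$ converges in distribution to $R_F(Y)$. ∎

Take $F$ from Lemma S1, write $R=R_F$, and define

$$
T(y)=\frac{y-R(y)}h .
$$

A proximal map and its complement are both 1-Lipschitz gradients of convex functions. Hence $T\in\mathcal T_c$. We bound its risk in three steps, writing $\mathcal H$ for differential entropy. All entropies below are finite, since the log-densities grow at most quadratically.

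*Step 1: risk and entropy.* Stein's identity gives

$$
E\|T(Y)-U\|^2=E\|Y-T(Y)\|^2-d+2E\operatorname{div}T(Y).
$$

Here $y-T(y)=(R(y)-ay)/h$. By the inequality $1-x\le-\log x$ and (F3), almost everywhere,

$$
h\operatorname{div}T=\operatorname{tr}(I-\nabla R)\le-\log\det\nabla R=\log(r\circ R)-\log\nu .
$$

Consequently,

$$
E\|T(Y)-U\|^2\le\frac2h\,E\Big[\frac{\|R(Y)-aY\|^2}{2h}+\log r(R(Y))\Big]+\frac2h\mathcal H(Y)-d. \tag{S2}
$$

*Step 2: comparison with another coupling.* Direct expansion gives

$$
\frac{\|w-ay\|^2}{2h}+\log r(w)=F(w)+\frac{\|w-y\|^2}{2c}-\frac a2\|y\|^2+\text{constant}.
$$

For each $y$, this expression is minimized at $w=R(y)$. We may therefore replace $R(Y)$ in Equation (S2) by any $W'$ that is coupled with $Y$ and distributed as $aU+\xi$. Nonnegativity of relative entropy gives $E\log r(W')\le-\mathcal H(aU+\xi)$. By (F4), $\mathcal H(Y)-\mathcal H(aU+\xi)=\frac12\int_{a^2}^1m$. Thus

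$$
E\|T(Y)-U\|^2\le\frac{E\|W'-aY\|^2}{h^2}-d+\frac1h\int_{a^2}^1m(t)\,dt. \tag{S3}
$$

*Step 3: choice of the coupling.* For $a\le u\le1$, put $Z_u=aU+u\xi$ and

$$
v_u(z)=E(\xi\mid Z_u=z)=\frac{z-aE(U\mid Z_u=z)}u .
$$

Since $U$ is bounded, this vector field is smooth and Lipschitz in $z$, uniformly in $u$. For every test function $\varphi$,

$$
\frac d{du}E\varphi(Z_u)=E\langle\nabla\varphi(Z_u),v_u(Z_u)\rangle .
$$

By uniqueness for the continuity equation, the flow of $v_u$ started from $Z_a=aY$ has the law of $Z_u$ at time $u$. Let $W'$ be its position at time one.

Since $\xi-v_u(Z_u)=-(a/u)\{U-E(U\mid Z_u)\}$, we have

$$
E\|v_u(Z_u)\|^2=d-\frac{a^2}{u^2}\,m\Big(\frac{a^2}{u^2}\Big).
$$

Cauchy–Schwarz and the substitution $t=a^2/u^2$ yield

$$
\frac{E\|W'-aY\|^2}{h^2}\le\frac1h\int_a^1E\|v_u(Z_u)\|^2du=d-\frac1h\int_{a^2}^1\frac a{2\sqrt t}\,m(t)\,dt .
$$

Inserting this in Equation (S3) gives

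$$
E\|T(Y)-U\|^2\le\int_{a^2}^1\omega(t)m(t)\,dt,\qquad\omega(t)=\frac1h\Big(1-\frac a{2\sqrt t}\Big).
$$

The weight $\omega$ is increasing, and its integral is $\{1-a^2-a(1-a)\}/h=1$. Since $m$ is nonincreasing, Chebyshev's integral inequality gives Equation (3). ∎

## S3. Proof of Theorem 2

Let $\mathcal B(\mu)$ be the smaller of the right sides of Equations (5) and (6). We first attain $\mathcal B$ on average under a prior, and then pointwise.

*Step 1: finitely supported priors.* Let $U$ be finitely supported, and let $A$ be a function of $U$ with Shannon entropy $H(A)$. Write $m(t\mid A)$ for the Bayes risk under the conditional prior given $A$. With $Y_t=\sqrt t\,U+\xi$, the chain rule gives

$$
I(U;Y_t)=I(A;Y_t)+I(U;Y_t\mid A),\qquad0\le I(A;Y_t)\le H(A).
$$

By (F4), for $0<t_0<1$,

$$
\int_{t_0}^1m(t)\,dt\le2H(A)+E\int_{t_0}^1m(t\mid A)\,dt. \tag{S4}
$$

Set $A=*$ if Equation (5) attains $\mathcal B(U)$. Otherwise choose a minimizer $S=S(U)$ in Equation (6) and set $A=|S|$. The weights $w_*=1/2$ and $w_k=2^{-k-2}$ sum to at most one, so $H(A)\le E\log(1/w_A)$. By Theorem 1 and Equation (S4), some $T\in\mathcal T_c$ has Bayes risk at most

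$$
E\Big[\frac{2\log(1/w_A)}{1-a^2}+\overline m_A\Big],\qquad\overline m_A=\frac1{1-a^2}\int_{a^2}^1m(t\mid A)\,dt. \tag{S5}
$$

Monotonicity of the Bayes risk gives

$$
\overline m_*\le m(a^2\mid *)\le E\{\mathcal R_{1+c}(\widetilde T,U)\mid A=*\}.
$$

The zero estimator gives $\overline m_0\le E(\|U\|^2\mid A=0)$.

For $k\ge1$, put $\ell=\log(ep/k)$ and $t_0=a^2/\ell\le a^2$. By monotonicity, $\overline m_k$ is at most the average of $m(t\mid k)$ over $[t_0,1]$. Apply Equation (S4) to the conditional prior with the label $S$, whose entropy is at most $\log\binom pk\le k\ell$. Given $S$, projection onto $V_S$ has risk at most $\operatorname{dist}^2(U,V_S)+k/t$ at noise level $t^{-1/2}$. Hence

$$
\overline m_k\le E\{\operatorname{dist}^2(U,V_S)\mid A=k\}+\frac{2k\ell+k\log(\ell/a^2)}{1-t_0}.
$$

Since $(1-t_0)^{-1}\le1+\{\ell(1-a^2)\}^{-1}$, the last term exceeds $\Psi(k)$ by at most $k$ times a constant depending only on $c$. For a suitable $C_c$, Equation (S5) is therefore at most $E\mathcal B(U)$.

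*Step 2: a pointwise bound.* The class $\mathcal T_c$ is convex and closed under locally uniform convergence. On this class, $T\mapsto\mathcal R_1(T,\mu)$ is convex and continuous. Its sublevel sets are compact by the Arzelà–Ascoli theorem, because

$$
\|T(\mu)-\mu\|\le\mathcal R_1(T,\mu)^{1/2}+(1+1/c)\sqrt d .
$$

Fix $\mu_1,\dots,\mu_N$. The vectors that dominate $(\mathcal R_1(T,\mu_i))_{i\le N}$ coordinatewise for some $T\in\mathcal T_c$ form a closed convex set. Suppose this set omitted $(\mathcal B(\mu_i))_{i\le N}$. A strictly separating hyperplane would have a nonnegative normal. After normalization, that normal would be a prior contradicting Step 1.

The compact sets $\{T\in\mathcal T_c:\mathcal R_1(T,\mu)\le\mathcal B(\mu)\}$, for $\mu\in\mathbb R^d$, thus have the finite intersection property. Any common element proves the theorem. ∎

## S4. Proofs of Proposition 1 and Theorem 3

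**Proof of Proposition 1.** For fixed $w$, the map $x\mapsto T(x+(w-x)/\kappa)$ is Lipschitz with constant

$$
q=(1+1/c)(1-1/\kappa)=1-\frac{1+c-\kappa}{c\kappa}<1 .
$$

Let $M(w)$ be its unique fixed point, which is continuous in $w$. When $w=\mu+\kappa z$, the map sends $\mu$ to $T(\mu+z)$. Hence

$$
\|M(w)-\mu\|\le q\|M(w)-\mu\|+\|T(\mu+z)-\mu\|,
$$

which is Equation (4). ∎

**Proof of Theorem 3.** We may assume $D/\sqrt s\to\infty$ in both parts. Indeed, two Gaussian means at bounded distance cannot be distinguished consistently, so recoverability at any fixed noise level forces $D\to\infty$. In part (a), recoverability is assumed. In part (b), reporting a model with $T(y)=\Pi_Vy$ is consistent at noise level one, because distinct projections of $y$ differ almost surely. This covers the case of bounded $s$.

Write $\Theta_V=\{\mu:(V,\mu)\in\Theta\}$ and $L=1+1/c$. All statements below hold far enough along the sequence, and implied constants depend only on $c$ and $\kappa$.

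*Part (b).* It suffices to treat $\kappa\ge1$, since a selector may add noise. For $(V,\mu)\in\Theta$, the closed set

$$
A=\{z:T(\mu+z)=\mu+\Pi_Vz,\ \|\Pi_Vz\|\le2\sqrt s\}
$$

has Gaussian measure at least $1/2$. Stability gives

$$
\|T(\mu+\xi)-\mu\|\le2\sqrt s+L\operatorname{dist}(\xi,A).
$$

By (F5), $\mathcal R_1(T,\mu)=O(s)$ uniformly on $\Theta$. Proposition 1 then gives $M$ with $\mathcal R_\kappa(M,\mu)=O(s)$. Select a model whose set $\Theta_V$ is nearest to the output of $M$. An error requires $\|M(\mu+\kappa\xi)-\mu\|\ge D/2$, which has probability $O(s/D^2)\to0$.

*Part (a), Step 1: monotone decoding sets.* Put $\rho=4\kappa\sqrt s$. For each model, take a maximal $\rho$-separated subset $\mathcal N_V$ of $\Theta_V$. Their union $\mathcal N$ is countable.

Suppose that $w=v+\kappa\xi$ with $v\in\mathcal N_V$. Apply the consistent selector, and then choose the point of $\mathcal N_{\widehat V}$ nearest to $\Pi_{\widehat V}w$. This recovers $v$ if the selector is correct and $\|\Pi_V\xi\|<2\sqrt s$. Its success probability is thus at least $1/2$ for every $v$.

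We claim that there are closed sets $A_v$, each of Gaussian measure at least $1/2$, such that

$$
\big\langle(v+\kappa z)-(v'+\kappa z'),\,v-v'\big\rangle\ge0\qquad(z\in A_v,\ z'\in A_{v'}). \tag{S6}
$$

First restrict to a finite subset of $\mathcal N$. For finitely many hypotheses under zero-one loss, a minimax rule exists and is Bayes for some prior $\pi$ (Ferguson, 1967, Chapter 2). Let $A_v$ consist of those $z$ for which $v$ maximizes

$$
u\mapsto\pi_u\exp\{-\|v+\kappa z-u\|^2/(2\kappa^2)\}.
$$

The minimax rule almost surely returns a maximizer, and it succeeds with probability at least $1/2$ at each $v$. Hence $\Pr(\xi\in A_v)\ge1/2$, and in particular $\pi_v>0$. Multiplying the defining inequalities for $z\in A_v$ and $z'\in A_{v'}$ cancels the prior and gives Equation (S6).

If $\mathcal N$ is infinite, exhaust it by finite subsets. Every sequence of closed sets has a Painlevé–Kuratowski convergent subsequence (Rockafellar and Wets, 1998, Chapter 4). A diagonal argument gives limits $A_v$ for all $v$. Each limit contains every point lying in infinitely many terms, so its measure is at least $1/2$. Each of its points is a limit of points from those terms, so Equation (S6) persists.

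*Step 2: the oracle rate.* Let $\kappa'$ be the midpoint of $1+c$ and $\kappa$, and put $c'=\kappa'-1>c$. Equation (S6) implies

$$
\big\langle(v+\kappa'z)-(v'+\kappa'z'),\,v-v'\big\rangle\ge(1-\kappa'/\kappa)\|v-v'\|^2 .
$$

The map that equals $v$ on $v+\kappa'A_v$ is therefore well defined and Lipschitz with constant $L_0=\kappa/(\kappa-\kappa')$. Extend it by (F1) to an estimator $\widetilde T$.

Each $\mu\in\Theta_V$ lies within $\rho$ of some $v\in\mathcal N_V$, so

$$
\|\widetilde T(\mu+\kappa'\xi)-\mu\|\le\rho+L_0\{\rho+\kappa'\operatorname{dist}(\xi,A_v)\}.
$$

By (F5), $\mathcal R_{1+c'}(\widetilde T,\mu)=O(s)$ on $\Theta$. Theorem 2, applied with $c'$, gives an estimator $T_0$ that has risk $O(s)$ on $\Theta$ and satisfies Equation (6). Its Lipschitz constant is at most $L'=1+1/c'<L$.

*Step 3: exact equality.* Choose $r$ with $r/\sqrt s\to\infty$ and $r=o(D)$. If $p/s\to\infty$, also require $r^2=o(s\log(p/s))$. Define

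$$
G_V=\{y:\|T_0(y)-\mu\|\le r\text{ and }\|\Pi_Vy-\mu\|\le r\text{ for some }\mu\in\Theta_V\}.
$$

By Markov's inequality, $\Pr(\mu+\xi\in G_V)\to1$ uniformly on $\Theta$. If $y\in G_V$ and $y'\in G_{V'}$ with $V\ne V'$, then $L'\|y-y'\|\ge D-2r$. The sets $G_V$ are therefore at mutual distance at least $\Delta=4r/(L-L')$.

Let $G_\infty$ be the set of points at distance at least $\Delta$ from every $G_V$. Set $T=\Pi_V$ on $G_V$ and $T=T_0$ on $G_\infty$. On each piece, $T$ is $L$-Lipschitz and within $2r$ of $T_0$. Points in different pieces are at least $\Delta$ apart, so they satisfy

$$
\|T(y)-T(y')\|\le L'\|y-y'\|+4r\le L\|y-y'\| .
$$

By (F1), $T$ extends to a $c$-stable estimator, and this estimator has the oracle property.

Every point lies within $\Delta$ of one of the pieces. Hence $\|T-T_0\|\le2r+2L\Delta=O(r)$ everywhere. Equation (7) follows from Equation (6) and Minkowski's inequality. ∎

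## S5. Proof of Theorem 4

Write $\Pi_S=\Pi_{V_S}$, and put

$$
\Lambda=4\log(3p/\delta),\qquad\theta=\frac{e^2-1}4\lambda^2,\qquad\eta=\frac a{80}.
$$

Then $1.5\lambda^2\le\theta\le1.6\lambda^2$ and $e^2\lambda^2\le5\theta$. The lower bound on $\lambda$ gives $\Lambda/(4\eta)\le\theta/8$ and $\Lambda\le\lambda^2$.

*The noise event.* For a set $S$, write $k_+=|S\setminus J|$ and $k_-=|J\setminus S|$. Chernoff's bound gives

$$
\Pr(\chi_j^2>\Lambda j)\le(\sqrt2e^{-\Lambda/4})^j\le\{\delta/(2p)\}^j .
$$

Take a union bound over the nonempty subsets of $J$ and of its complement. At most $p^j$ of them have size $j$. With probability at least $1-\delta$, every $S$ therefore satisfies

$$
\|(\Pi_{J\cup S}-\Pi_J)\xi\|^2\le\Lambda k_+,\qquad\|(\Pi_J-\Pi_{J\cap S})\xi\|^2\le\Lambda k_- . \tag{S7}
$$

We work on this event, which does not depend on $\lambda$.

*Rounding.* Given $\beta$, put $q_j=\min\{|\beta_j|/(e\lambda),1\}$. Keep each coordinate with $q_j=1$. Independently replace each other coordinate by $e\lambda\operatorname{sign}(\beta_j)$ with probability $q_j$, and by zero otherwise. Let $\widetilde\beta$ be the result and $S$ its support, and let $\widetilde E$ denote expectation over the rounding.

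Then $\widetilde E\widetilde\beta=\beta$. Concavity of $p_\lambda$ and the bound $\|X_j\|\le1$ give

$$
\theta\,\widetilde E|S|\le\sum_jp_\lambda(|\beta_j|),\qquad\widetilde E\|X\widetilde\beta-X\beta\|^2\le5\theta\sum_jq_j(1-q_j). \tag{S8}
$$

The last sum is at most $\widetilde E|S|$, and also at most $\widetilde E(k_++k_-)$.

*Part (a).* Equation (S7) gives $\|\Pi_{J\cup S}\xi\|^2\le\Lambda(s+|S|)$. For every $S$ and $x\in V_S$, it follows that

$$
\langle\xi,x-\mu\rangle\le\eta\|x-\mu\|^2+\frac\theta8(s+|S|).
$$

Apply this at $x=X\widetilde\beta$ and average. By Equation (S8) and $5\eta+1/8\le1$,

$$
\langle\xi,X\beta-\mu\rangle-\eta\|X\beta-\mu\|^2-\frac{\theta s}8\le\sum_jp_\lambda(|\beta_j|).
$$

As a function of $X\beta$, the left side is a $c$-stable penalty. By Equation (8), it is at most $P_\lambda(X\beta)$. Also $P_\lambda(\mu)\le\theta s$.

Let $\widehat\mu=T_{P_\lambda}(y)$. Comparing the criterion at $\widehat\mu$ and at $\mu$ gives

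$$
\tfrac12\|\widehat\mu-\mu\|^2\le\langle\xi,\widehat\mu-\mu\rangle-P_\lambda(\widehat\mu)+P_\lambda(\mu)\le\eta\|\widehat\mu-\mu\|^2+\tfrac98\theta s .
$$

Since $\eta\le1/80$ and $\theta\le1.6\lambda^2$, part (a) follows.

*Part (b).* Let $v=\Pi_Jy$ and $z=y-v$. For $|S|\le2s$, Equations (9) and (S7) give

$$
\operatorname{dist}(v,V_S)\ge\operatorname{dist}(\mu,V_S)-\sqrt{\Lambda k_-}\ge12\lambda\sqrt{k_-/a}. \tag{S9}
$$

We claim that, for every $S$ and $x\in V_S$,

$$
\langle z,x-v\rangle\le2\eta\|x-v\|^2+\theta(k_+-k_-)-\frac\theta8(k_++k_-). \tag{S10}
$$

By Equation (S7), the left side is at most $\eta\|x-v\|^2+\theta k_+/8$. It therefore suffices to show that

$$
\eta\|x-v\|^2+\tfrac34\theta k_+\ge\tfrac98\theta k_- .
$$

This is immediate when $k_+\ge3k_-/2$. Otherwise $|S|=s+k_+-k_-\le2s$, and Equation (S9) gives $\eta\|x-v\|^2\ge1.8\lambda^2k_-\ge9\theta k_-/8$. The claim follows.

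Apply Equation (S10) at $x=X\widetilde\beta$ and average. Because $10\eta\le1/8$, its last term absorbs the rounding variance in Equation (S8). Since $k_+-k_-=|S|-s$, we obtain

$$
\theta s+\langle z,X\beta-v\rangle-2\eta\|X\beta-v\|^2\le\sum_jp_\lambda(|\beta_j|).
$$

As before, the left side is at most $P_\lambda(X\beta)$. Since $P_\lambda(v)\le\theta s$, every $x\in\mathbb R^d$ satisfies

$$
\tfrac12\|y-x\|^2+P_\lambda(x)\ge\tfrac12\|y-v\|^2+P_\lambda(v)+\big(\tfrac12-2\eta\big)\|x-v\|^2 .
$$

Thus the fit is $v$. Finally, if $v\in V_S$ with $|S|\le s$, Equation (S9) forces $J\subseteq S$, and hence $S=J$. ∎
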